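# Reject and Refine Options Give Fast Rates at Almost Every Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicategory classifier with reject and refine options may report a set of labels, or abstain, at a price. Convergence rates faster than $n^{-1/2}$ for a class of such classifiers have required a low noise condition and a nearly correct model. We show that at almost every price neither is needed. Our method reports the union or the intersection of two members of the class, and rejects where the intersection is empty. For every distribution, the fraction of prices at which its excess risk over the class exceeds $\lambda$ is $O(\varepsilon^2/\lambda^3)$. Here $n\varepsilon$ is essentially the logarithm of the growth function of the class. The average excess risk is therefore $O(\varepsilon^{2/3})$. The constants are absolute: they depend neither on the number of classes nor on the cost of a set, which may be any increasing submodular function. The bound is minimax optimal at every level $\lambda$, up to logarithmic factors. It holds as long as a rejection and a two-label prediction together cost no more than one misclassification. Above this critical price, no method improves on $n^{-1/2}$, even for a class with two members.

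## 1 Introduction

In classification, an i.i.d. sample $\{(x_i,y_i),\ i=1,\dots,n\}$ from an unknown distribution $\mathbb P$ is used to predict a label $y\in[k]=\{1,\dots,k\}$ from covariates $x$. When mistakes are expensive, it can pay to withhold a definite answer. The reject option of Chow (1970) allows abstention at a fixed cost. Zhang, Wang and Qiao (2018) developed margin-based multicategory classifiers that also have a refine option, under which a subset of the labels is reported. See Ha (1997) for a related Bayes rule.

The learning theory of such classifiers has two regimes. Without assumptions on $\mathbb P$, the excess risk over a class $\mathcal H$ of finite dimension is of order $n^{-1/2}$ (Herbei and Wegkamp, 2006; Cortes et al., 2016). Faster rates are known under versions of the low noise condition of Tsybakov (2004). See Herbei and Wegkamp (2006), Bartlett and Wegkamp (2008) and Theorem 3 of Zhang et al. (2018). These results either place the best rule in the class or pay a multiple of the approximation error.

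In ordinary classification, such requirements cannot be removed. Under misspecification the rate can be $n^{-1/2}$ even when the labels are noiseless (Ben-David and Urner, 2014), and this term appears in the optimal agnostic bounds (Mathiasen et al., 2026; Pabbaraju, 2026). Holding $\mathbb P$ fixed as $n$ grows does not improve the exponent, even for thresholds (Hanneke and Moran, 2026).

The closest earlier work is Bousquet and Zhivotovskiy (2021). For $k=2$ and a rejection cost below $1/2$, they obtained a rate near $n^{-1}$ for every $\mathbb P$. Their benchmark, however, consists of classifiers that may not reject. Once the benchmark has the same options as the learner, the worst-case rate at any given price returns to $n^{-1/2}$.

Our first contribution is to show that no distribution can be this hard at many prices. We scale the costs of both options by a price $t\in[0,1]$ and construct a classifier for each $t$. Let $\mathcal E(t)$ be its excess risk over the member of $\mathcal H$ that is best at that price. For every $\mathbb P$, with high probability,
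$$
\mathrm{Leb}\{t\in[0,1]:\mathcal E(t)>\lambda\}\le C\varepsilon^2/\lambda^3\qquad\text{for all }\lambda>0,
$$
where $\varepsilon$ is of order $(\log n)/n$ times the dimension of $\mathcal H$. Thus the rate at a typical price is $n^{-2/3}$, up to logarithms. The method also returns an upper confidence bound for $\mathcal E(t)$, so a user can check whether a particular price is exceptional.

Secondly, we prove a matching lower bound at every level $\lambda$. For the angle-based rules of Zhang et al. (2018) with $s$ nonzero coefficients, the minimax rate averaged over prices is $(s/n)^{2/3}$. The number of predictors and the number of classes enter only through a logarithmic factor.

Thirdly, we locate the critical price. At $t=1$, a rejection and a two-label prediction together cost exactly one misclassification. From this price on, the rate is $n^{-1/2}$. Below it, the same method competes with definite classifiers at a rate near $n^{-1}$. This extends the theorem of Bousquet and Zhivotovskiy to every $k$ and to rejection costs above $1/2$, where we show that the refine option is necessary.

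Section 2 sets up the problem. The method is developed in Section 3, and its computation is discussed in Section 4. Section 5 contains the main theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

A classifier $\phi$ maps $x$ to a nonempty set $\phi(x)\subseteq[k]$. A singleton is a definite prediction, the full set $[k]$ is a rejection, and any other set is a refinement. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change. As usual, we assume that the suprema and selections below are measurable.

### 2.1 Costs of Rejection and Refinement

Let $g(S)$ be the cost of the further investigation needed after $S$ is reported. Write $d=g([k])$ and $c=\max_{i\ne j}g(\{i,j\})$.

**Assumption 1.** *The function $g$ vanishes on singletons, is nondecreasing under inclusion, and satisfies*
$$
g(S\cup S')+g(S\cap S')\le g(S)+g(S')\tag{1}
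$$
*whenever $S\cap S'\neq\emptyset$. It is scaled so that $c+d=1$.*

This assumption is in force throughout. It implies $0<c\le 1/2\le d$. At price $t\ge0$, the loss and the risk are
$$
L_t(S,y)=\mathbb 1\{y\notin S\}+t\,g(S),\qquad R_t(\phi)=\mathbb E\,L_t\{\phi(X),Y\}.
$$
By the scaling, $t=tc+td$ is the combined cost of the most expensive pair and a rejection.

Up to scaling, every nonzero, nondecreasing, concave function of $|S|$ that vanishes at $1$ satisfies Assumption 1. Three examples are the following.

- If $g(S)=1/2$ whenever $|S|\ge2$, a refinement is never better than a rejection. This gives Chow's loss with rejection cost $t/2$.
- If $g(S)=\min\{c(|S|-1),d\}$ with $1/k\le c\le1/2$, each extra label is charged until it becomes cheaper to reject.
- If $g(S)\propto\log|S|$, the cost reflects the number of binary tests still needed.

Zhang et al. (2018) did not charge for refinements in their numerical comparisons. Some charge is needed here, since otherwise reporting $k-1$ labels would be free. Bach (2025) also measures prediction sets by a submodular function, and integrates over the price to derive a convex loss.

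Given a class $\mathcal H$ and estimated classifiers $\hat\phi_t$, the excess risk is
$$
\mathcal E(t)=R_t(\hat\phi_t)-\inf_{h\in\mathcal H}R_t(h).
$$
It can be negative, because $\hat\phi_t$ need not belong to $\mathcal H$. We bound its positive part $\mathcal E(t)_+$, so a gain at one price never offsets a loss at another. The growth function $\Pi(n)$ is the largest number of distinct vectors $(h(x_1),\dots,h(x_n))$, $h\in\mathcal H$, on $n$ points.

For binary labels, omniprediction methods control the excess risk at all prices simultaneously, at the rate $n^{-1/2}$ (Okoroafor et al., 2025). If $\mathcal H$ contains every Bayes rule, one expects the exponent $2/3$ on average. This is because a conditional probability is within $u$ of a uniformly drawn threshold with probability at most $2u$, which is the low noise condition with exponent one. That reasoning does not apply under misspecification, where low noise does not give fast rates.

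### 2.2 Angle-based Classifiers

Our running example is the rule of Zhang et al. (2018). Labels are coded by the vertices of a centered regular simplex in $\mathbb R^{k-1}$:
$$
\mathcal Y_1=(k-1)^{-1/2}\mathbf 1,\qquad 
\mathcal Y_j=-\frac{1+\sqrt k}{(k-1)^{3/2}}\mathbf 1+\Big(\frac k{k-1}\Big)^{1/2}e_{j-1}\quad(j\ge2).
$$
For $x\in\mathbb R^p$, a matrix $\Theta\in\mathbb R^{(k-1)\times p}$ gives the margins $\langle\mathcal Y_j,\Theta x\rangle$. Fix $\delta\ge0$. If some margins exceed $\delta$, the rule reports their labels. Otherwise it reports the labels whose margins lie in $[-\delta,\delta]$, which is a rejection when all of them do. Let $\mathcal H_s$ be the class of these rules, over all $\delta$ and all $\Theta$ with at most $s$ nonzero entries.

## 3 Methodology

Slow rates arise when two classifiers differ on many observations but have nearly equal risks. Section 3.1 shows that merging such a pair is profitable at most prices. Section 3.2 turns this into an estimator.

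### 3.1 Merging Two Classifiers

Two classifiers $a$ and $b$ have a pointwise union $a\cup b$ and a pointwise intersection $a\cap b$. The intersection may be empty, so in intermediate calculations we allow the empty set and define
$$
g(\emptyset)=-c .
$$
Let $\phi^{\circledR}$ be the classifier that rejects where $\phi$ is empty and equals $\phi$ elsewhere.

**Proposition 1.** *With this convention, (1) holds for all $S,S'\subseteq[k]$. Moreover, $R_t(\phi^{\circledR})\le R_t(\phi)$ for $0\le t\le1$.*

When two definite classifiers disagree, the union reports both labels and the intersection leads to a rejection. The two ways of merging are thus the refine option and the reject option.

Write the empirical risk as $\hat R_t=\hat M+t\hat G$, where $\hat M(\phi)$ is the sample mean of $\mathbb 1\{y_i\notin\phi(x_i)\}$ and $\hat G(\phi)$ is that of $g\{\phi(x_i)\}$. Define the pseudometric
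$$
D(\phi,\psi)=\frac1n\sum_{i=1}^n\Big[\mathbb 1\{y_i\in\phi(x_i)\,\triangle\,\psi(x_i)\}+\big|g\{\phi(x_i)\}-g\{\psi(x_i)\}\big|\Big],
$$
which is at most $2$.

**Proposition 2.** *Let $u=a\cup b$ and $v=a\cap b$. Each of $D(a,b)$, $D(a,u)$ and $D(a,v)$ is at most $D(u,v)$. For $0\le t<t'$,*
$$
(1+t')\hat R_t(u)+(1+t)\hat R_{t'}(v)\le\frac12\sum_{\psi=a,b}\big\{(1+t')\hat R_t(\psi)+(1+t)\hat R_{t'}(\psi)\big\}-\frac{t'-t}{2}D(u,v).\tag{2}
$$

In words, using the union at the lower price and the intersection at the higher price beats the average of $a$ and $b$. The gain is at least proportional to their distance. Inequality (2) is a quantitative form of the exchange argument of Topkis (1978). It plays the role that strong convexity plays in regression.

### 3.2 The Proposed Classifier

Fix a confidence level $\alpha\in(0,1)$ and put
$$
\varepsilon=\frac{60}{n}\log\frac{7n\,\Pi(2n)}{\alpha},\qquad 
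\mathcal T=\{0,1/n,\dots,1\},\qquad 
\Lambda=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}.
$$

**Step 1.** For each $t\in\mathcal T$, find a minimizer $h_t$ of $\hat R_t$ over $\mathcal H$.

**Step 2.** For each $t\in\mathcal T$ and $\eta\in\Lambda$, find a minimizer $f_{t,\eta}$ of $\hat R_t(h)-\eta D(h,h_t)$ over $h\in\mathcal H$. This is a rival that fits well but is far from $h_t$. Record
$$
w_{t,\eta}=\hat R_t(h_t)-\hat R_t(f_{t,\eta})+\eta D(f_{t,\eta},h_t).
$$

**Step 3.** Let $\mathcal C$ consist of $a\cup b$, $a\cap b$ and $(a\cap b)^{\circledR}$, where $a$ and $b$ range over the classifiers found in Steps 1 and 2 at all prices, with $a=b$ allowed. For $\phi\in\mathcal C$, define
$$
B_{t,\eta}(\phi)=\hat R_t(\phi)-\hat R_t(h_t)+\eta D(\phi,h_t)+w_{t,\eta}.\tag{3}
$$
For each $t\in\mathcal T$, minimize $B_{t,\eta}(\phi)+\varepsilon/\eta+1/n$ over $(\phi,\eta)\in\mathcal C\times\Lambda$. Call the minimum $U(t)$, and report $\hat\phi_t=\phi^{\circledR}$ for a minimizing $\phi$.

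For other $t\in[0,1]$, use the classifier and the value of $U$ at $t^\circ=\lfloor nt\rfloor/n$.

Combining only two members of a class is an idea from aggregation under squared loss (Audibert, 2007; Mendelson, 2019). Bousquet and Zhivotovskiy (2021) adapted it by rejecting where two binary classifiers disagree. Minimizing a data-dependent risk bound is in the spirit of Maurer and Pontil (2009). The new ingredients are the two merging operations and the pooling of candidates across prices. They give the following deterministic fact, which is the core of the article.

**Proposition 3.** *Let $B_\eta(t)=\min_{\phi\in\mathcal C}B_{t,\eta}(\phi)$. For every class $\mathcal H$, every data set and every $\eta\in\Lambda$,*
$$
\max_{t\in\mathcal T}B_\eta(t)\le2\eta
\qquad\text{and}\qquad
\frac1n\sum_{t\in\mathcal T}B_\eta(t)_+\le4100\,\eta^2 .
$$

Balancing $\varepsilon/\eta$ against the first bound gives the usual rate $\varepsilon^{1/2}$. Balancing it against the second gives $\varepsilon^{2/3}$.

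## 4 Optimization and Tuning Parameter Selection

The objectives in Steps 1 and 2 are sums over observations of a cost depending on $h(x_i)$. The method therefore needs $O(n\log n)$ cost-sensitive empirical risk minimizations over $\mathcal H$. The minima exist because $\mathcal H$ has finitely many restrictions to the sample. Step 3 searches a list of $O(n^2\log^2n)$ candidates, and a prediction requires evaluating two members of $\mathcal H$.

This is a polynomial-time reduction to empirical risk minimization. That problem is itself hard for many classes, and we make no claim about solving it efficiently.

Apart from $\alpha$, there is nothing to tune, since Step 3 selects $\eta$. Any upper bound on $\Pi(2n)$ may be used in the definition of $\varepsilon$.

## 5 Statistical Learning Theory

We first bound the excess risk for an arbitrary distribution. We then show that the bound is optimal, and finally examine the critical price.

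### 5.1 General Convergence Rate of the Excess Risk

**Theorem 1.** *Let $k\ge2$, $\mathcal H$ and $\mathbb P$ be arbitrary, and suppose that $\varepsilon\le1$. With probability at least $1-\alpha$,*
$$
\mathcal E(t)\le U(t)\qquad\text{for all }t\in[0,1].
$$
*For every data set, $U(t)\le6\varepsilon^{1/2}$ on $[0,1]$, and*
$$
\mathrm{Leb}\{t\in[0,1]:U(t)>\lambda\}\le\frac{C\varepsilon^2}{\lambda^3}\quad\text{for all }\lambda>0,
\qquad
\int_0^1U(t)_+\,dt\le C\varepsilon^{2/3}.
$$

Outside a set of prices of measure $\zeta$, the excess risk is therefore at most $C\varepsilon^{2/3}\zeta^{-1/3}$. In particular, suppose a price is specified only up to an interval of length $\zeta$. That interval always contains a price with this guarantee, and it can be found by inspecting $U$.

The exceptional prices depend on the sample. Still, almost every price is exceptional only finitely often.

**Corollary 1.** *Suppose that $\log\Pi(n)=O(\log n)$. Run the method on the first $N=2^{\lfloor\log_2n\rfloor}$ observations with $\alpha=1/N$. For every $\mathbb P$ and every $\zeta>0$, almost surely,*
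$$
\mathcal E(t)_+=O\{n^{-2/3}(\log n)^{1+\zeta}\}\qquad\text{for almost every }t\in[0,1].
$$

### 5.2 Minimax Optimality

We say that $\mathcal H$ *contains $r$ thresholds* if there is a label $j_0$ with the following property. For every $m$ there are distinct points $x_{i,l}$, $i\le r$, $l\le m$, such that for each $(l_1,\dots,l_r)\in\{0,\dots,m\}^r$, some $h\in\mathcal H$ reports $\{j_0\}$ at $x_{i,l}$ when $l\le l_i$ and rejects there when $l>l_i$.

**Theorem 2.** *Suppose that $\mathcal H$ contains $r$ thresholds, where $1\le r\le n$, and let $0<\lambda\le(r/n)^{1/2}/256$. For every method, possibly randomized, there is a distribution under which*
$$
\mathbb E\,\mathrm{Leb}\{t\in[0,1]:\mathcal E(t)>\lambda\}\ge c_0\min\Big\{1,\frac{(r/n)^2}{\lambda^3}\Big\}.
$$
*The distribution can be chosen so that $\mathcal H$ contains a Bayes rule for every $t\in[0,1]$.*

Theorems 1 and 2 match up to logarithms whenever $\log\Pi(n)$ is of order $r$ up to logarithms. For such classes, the misspecified problem is no harder than the correctly specified one. Sparse angle-based rules are an example.

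**Corollary 2.** *Let $k\ge2$ and $3\le s\le\min(p,n)$. For the class $\mathcal H_s$,*
$$
c_0\Big(\frac sn\Big)^{2/3}\le\inf_{\hat\phi}\sup_{\mathbb P}\,\mathbb E\int_0^1\mathcal E(t)_+\,dt\le C\Big\{\frac{s\log(npk)}n\Big\}^{2/3}.
$$

The bounds of Zhang et al. (2018) concern a convex surrogate risk over a norm ball, so they are not directly comparable. Corollary 2 concerns the loss actually incurred by rejecting, refining and misclassifying. It needs no noise condition and has no approximation error term.

### 5.3 The Critical Price

When the benchmark uses neither option, the same method has no exceptional prices below $1$.

**Theorem 3.** *Suppose that every member of $\mathcal H$ reports only single labels, and that $\varepsilon\le1$. For every data set, $U(t)\le20\varepsilon/(1-t)$ for all $t\in[0,1)$. Hence the same bound holds for $\mathcal E(t)$ with probability at least $1-\alpha$.*

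For $k=2$, this recovers Theorem 2.1 of Bousquet and Zhivotovskiy (2021), apart from the argument of the logarithm. The next result shows that the range of prices in Theorems 1 and 3 cannot be enlarged, whatever the cost function. It also shows that the options are needed.

**Theorem 4.** *Number the labels so that $g(\{1,2\})=c$. Let $\mathcal H$ consist of the two constant classifiers $\{1\}$ and $\{2\}$. In each case below there are distributions $\mathbb P_+$ and $\mathbb P_-$, depending on $n$ but not on $t$ or the method, such that*
$$
\tfrac12\{\mathbb E_+\mathcal E(t)+\mathbb E_-\mathcal E(t)\}\ge\frac{\mu}{12\sqrt n}.
$$

*(a) The method is arbitrary, $t\ge1$, and $\mu=c$.*

*(b) The method reports only single labels, $t\ge0$, and $\mu=1/2$.*

*(c) The method reports only single labels and rejections, $td\ge1/2$, and $\mu=1/2$.*

Since the distributions do not depend on $t$, these bounds survive any averaging over the stated prices. Part (b) covers every method that selects a member of $\mathcal H$. Thus Theorem 1 fails for empirical risk minimization.

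As an illustration, take $k=4$ and a rejection cost of $0.6$, as in Example 1 of Zhang et al. (2018). A method with only the reject option cannot beat $n^{-1/2}$, by part (c). Now offer refinements at $0.3$ per extra label, capped at the rejection cost. Then $t=0.9$, and Theorem 3 gives a rate near $n^{-1}$. At $0.45$ per extra label we have $t=1.05$, and the rate is $n^{-1/2}$ again, although each option is still optimal for some conditional distributions.

## 6 Conclusion

Reject and refine options let a learner merge two classifiers that the data cannot separate, instead of choosing between them. Below the critical price, this gives the rate $n^{-2/3}$, up to logarithms, for every distribution and almost every price.

Proposition 3 uses little of the classification setting. Its proof needs only a lattice of actions and a loss $\ell_0+t\ell_1$, where $\ell_0$ is nonincreasing, $\ell_1$ is nondecreasing, and both are submodular with ranges of length at most one. It therefore also covers binary classification with unequal error costs, and quantile regression on a bounded range.

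Two questions remain open. One is whether the logarithmic gap between Theorems 1 and 2 can be closed. The other is whether convex optimization alone can give a similar guarantee for natural classes.

## Appendix

**Proof of Proposition 1.** If $S$ or $S'$ is empty, (1) is an equality. Otherwise we may assume that they are disjoint. Take $j\in S$ and $j'\in S'$. Applying (1) to $S$ and $\{j,j'\}$ gives $g(S\cup\{j'\})\le g(S)+c$. Applying it to $S\cup\{j'\}$ and $S'$ then gives $g(S\cup S')\le g(S)+g(S')+c$, as required.

For the second claim, $L_t(\emptyset,y)-L_t([k],y)=1-tc-td=1-t\ge0$. ∎

**Proof of Proposition 2.** At every point, $a$ and $b$ lie between $v$ and $u$. Both $\mathbb 1\{y\in S\}$ and $g(S)$ are nondecreasing in $S$. This gives the first claim, and also
$$
D(u,v)=(\hat G-\hat M)(u)-(\hat G-\hat M)(v).
$$
Let $F=\{(1+t')\hat R_t+(1+t)\hat R_{t'}\}/2$. It is a nonnegative combination of $\hat M$ and $\hat G$. We have $\hat M(u)+\hat M(v)=\hat M(a)+\hat M(b)$, so Proposition 1 yields $F(u)+F(v)\le F(a)+F(b)$. Direct expansion gives
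$$
(1+t')\hat R_t=F-\frac{t'-t}2(\hat G-\hat M),\qquad 
(1+t)\hat R_{t'}=F+\frac{t'-t}2(\hat G-\hat M).
$$
Evaluate the first identity at $u$ and the second at $v$, and add. ∎

**Proof of Proposition 3.** Fix $\eta$, put $\tau=80\eta$, and write $f_t=f_{t,\eta}$ and $w_t=w_{t,\eta}$. For real $t\notin\mathcal T$, let $h_t$ be any minimizer of $\hat M+t\hat G$ over $\mathcal H$. Define
$$
V(t)=\hat R_t(h_t),\qquad\gamma(t)=\hat G(h_t),\qquad e_t(\phi)=\hat R_t(\phi)-V(t).
$$
Adding the optimality inequalities at two prices shows that $\gamma$ is nonincreasing. Its values lie in $[0,1]$.

Let $t\in\mathcal T$. Since $h_t$ is feasible in Step 2, $w_t\ge0$. Also $e_t(f_t)\ge0$, and
$$
w_t+e_t(f_t)=\eta D(f_t,h_t).\tag{4}
$$
Taking $\phi=h_t$ in (3) gives
$$
B_\eta(t)\le w_t\le\eta D(f_t,h_t)\le2\eta,\tag{5}
$$
which is the first assertion. Call $t\in\mathcal T$ *bad* if $B_\eta(t)>0$.

*Claim. If $t$ and $t'$ are bad and $\Delta=t'-t\ge\tau$, then*
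$$
B_\eta(t)\le16\eta\kappa,\qquad\text{where }\kappa=\gamma(t-\tau)-\gamma(t'+\tau).
$$

To prove the claim, let
$$
\Gamma=\max\{D(h_t,f_t),\,D(h_{t'},f_{t'}),\,D(h_t,h_{t'})\}.
$$
We first show that all four classifiers are nearly optimal at both prices.

Let $\psi\in\{h_t,f_t\}$. By (4), $e_t(\psi)\le\eta\Gamma$. Optimality of $h_{t-\tau}$ gives
$$
\hat R_t(\psi)-\tau\hat G(\psi)\ge\hat R_t(h_{t-\tau})-\tau\gamma(t-\tau)\ge V(t)-\tau\gamma(t-\tau).
$$
Hence $\hat G(\psi)\le\gamma(t-\tau)+\Gamma/80$. Moreover, $V(t')=\hat R_t(h_{t'})+\Delta\gamma(t')\ge V(t)+\Delta\gamma(t')$. Since $\eta\le\Delta/80$, it follows that
$$
e_{t'}(\psi)\le e_t(\psi)+\Delta\{\hat G(\psi)-\gamma(t')\}\le\Delta(\kappa+\Gamma/40).
$$

Now let $\psi\in\{h_{t'},f_{t'}\}$, so that $e_{t'}(\psi)\le\eta\Gamma$. In the same way, optimality of $h_{t'+\tau}$ gives $\hat G(\psi)\ge\gamma(t'+\tau)-\Gamma/80$. Also $V(t)\ge V(t')-\Delta\gamma(t)$. Hence
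$$
e_t(\psi)\le e_{t'}(\psi)+\Delta\{\gamma(t)-\hat G(\psi)\}\le\Delta(\kappa+\Gamma/40).
$$
In summary,
$$
\max\{e_t(\psi),e_{t'}(\psi)\}\le\Delta(\kappa+\Gamma/40)\qquad\text{for }\psi\in\{h_t,f_t,h_{t'},f_{t'}\}.\tag{6}
$$

Let $(a,b)$ be a pair attaining the maximum in $\Gamma$, ordered so that $a\in\{h_t,h_{t'}\}$. Put $u=a\cup b$, $v=a\cap b$ and $W=D(u,v)$. Both $u$ and $v$ belong to $\mathcal C$. By Proposition 2, $\Gamma\le W$. By the triangle inequality through $a$, both $D(u,h_t)$ and $D(v,h_{t'})$ are at most $2W$. With (3) and (5), this gives
$$
B_{t,\eta}(u)\le e_t(u)+3\eta W,\qquad B_{t',\eta}(v)\le e_{t'}(v)+3\eta W.
$$
Subtract $(1+t')V(t)+(1+t)V(t')$ from both sides of (2), and apply (6). The weights $1+t$ and $1+t'$ are at most $2$, so
$$
\begin{aligned}
(1+t')B_{t,\eta}(u)+(1+t)B_{t',\eta}(v)
&\le4\Delta\Big(\kappa+\frac W{40}\Big)-\frac{\Delta W}2+12\eta W\\
&\le\Delta\Big(4\kappa-\frac W4\Big).
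\end{aligned}
$$
The left side is positive because both prices are bad. Therefore $\Gamma\le W<16\kappa$, and (5) proves the claim.

It remains to sum over the prices. Let $q=\lceil\tau n\rceil$. Since $\eta>1/(2n)$, we have $q\le82\eta n$. Split $\mathcal T$ into at most $q$ groups according to the residue of $nt$ modulo $q$. Distinct prices in a group are at least $\tau$ apart.

Let $t_1<\dots<t_J$ be the bad prices in one group. The claim gives
$$
B_\eta(t_i)\le16\eta\{\gamma(t_i-\tau)-\gamma(t_{i+1}+\tau)\}\qquad(i<J).
$$
Since $t_{i+1}+\tau\le t_{i+3}-\tau$, the intervals $[t_i-\tau,t_{i+1}+\tau]$ split into three families with disjoint interiors. The total decrease of $\gamma$ over each family is at most $1$. Using (5) for $t_J$, the group contributes at most $48\eta+2\eta=50\eta$. The full sum is at most $50\eta q\le4100\eta^2n$. ∎

The only probabilistic step in the upper bounds is the following standard estimate.

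**Lemma 1.** *With probability at least $1-\alpha$,*
$$
R_t(\phi)-R_t(h)\le\hat R_t(\phi)-\hat R_t(h)+\eta D(\phi,h)+\varepsilon/\eta
$$
*for all $a,b,h\in\mathcal H$, all $\phi\in\{a\cup b,\ a\cap b,\ (a\cap b)^{\circledR}\}$, all $t\in\mathcal T$ and all $\eta\in(0,1]$.*

**Proof.** Let $\mathbb P_n$ be the empirical measure. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of events has at most $N$ distinct traces on any $2n$ points, and put $\varepsilon_0=n^{-1}\log(8N/\alpha)$. Then, with probability at least $1-\alpha$, every event $A$ in the class satisfies
$$
\mathbb PA-\mathbb P_nA\le2(\varepsilon_0\mathbb PA)^{1/2},\qquad 
\mathbb P_nA-\mathbb PA\le2(\varepsilon_0\mathbb P_nA)^{1/2}.
$$
Solving the first inequality for $\mathbb PA$, we find that for all $\eta\in(0,1]$,
$$
|\mathbb PA-\mathbb P_nA|\le2(\varepsilon_0\mathbb P_nA)^{1/2}+4\varepsilon_0\le\eta\,\mathbb P_nA+5\varepsilon_0/\eta.\tag{7}
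$$

Let $\xi(x,y)=L_t\{\phi(x),y\}-L_t\{h(x),y\}$. Then $|\xi|\le2$ and $\mathbb P_n|\xi|\le D(\phi,h)$. On $2n$ points, the functions $\xi$ have at most $3(n+1)\Pi(2n)^3$ distinct restrictions. Hence the events $\{\xi>z\}$ and $\{-\xi>z\}$, $0<z<2$, have at most
$$
6(n+1)(2n+1)\Pi(2n)^3\le36n^2\Pi(2n)^3=:N
$$
traces. For this $N$ we have $20\varepsilon_0\le\varepsilon$. Integrating (7) over $z\in(0,2)$ for both signs gives $\mathbb P\xi-\mathbb P_n\xi\le\eta\,\mathbb P_n|\xi|+20\varepsilon_0/\eta$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. Let $t\in\mathcal T$, $\eta\in\Lambda$, $\phi\in\mathcal C$ and $h\in\mathcal H$. By Step 2,
$$
\hat R_t(h)-\eta D(h,h_t)\ge\hat R_t(h_t)-w_{t,\eta}.
$$
Proposition 1, Lemma 1 and the triangle inequality for $D$ now give
$$
R_t(\phi^{\circledR})-R_t(h)\le B_{t,\eta}(\phi)+\varepsilon/\eta.
$$
Moving the price by at most $1/n$ changes a difference of two risks by at most $1/n$. Thus $\mathcal E(t)\le U(t)$ on $[0,1]$.

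The remaining claims are deterministic. Since $\varepsilon\ge60/n$,
$$
U(t)\le B_\eta(t^\circ)+2\varepsilon/\eta\qquad\text{for all }\eta\in\Lambda.\tag{8}
$$
For each $z\in[1/n,1]$, the set $\Lambda$ has an element in $[z,2z)$. Taking $z=\varepsilon^{1/2}$ and using $B_\eta\le2\eta$ gives $U(t)\le6\varepsilon^{1/2}$.

The tail bound is therefore trivial for $\lambda\ge6\varepsilon^{1/2}$. It is also trivial for $\lambda<4\varepsilon$, because then $\varepsilon^2/\lambda^3\ge1/64$. Otherwise $z=4\varepsilon/\lambda$ lies in $[1/n,1]$, and we choose $\eta\in\Lambda\cap[z,2z)$. By (8), $U(t)>\lambda$ implies $B_\eta(t^\circ)>\lambda/2$. Markov's inequality and Proposition 3 give
$$
\mathrm{Leb}\{U>\lambda\}\le8200\,\eta^2/\lambda\le C\varepsilon^2/\lambda^3 .
$$
Finally,
$$
\int_0^1U(t)_+\,dt\le\varepsilon^{2/3}+\int_{\varepsilon^{2/3}}^\infty C\varepsilon^2\lambda^{-3}\,d\lambda\le C\varepsilon^{2/3}.\qquad∎
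$$

**Proof of Corollary 1.** At $N=2^j$ we have $\varepsilon=O(j2^{-j})$. The failure probabilities $2^{-j}$ are summable, so almost surely $\mathcal E\le U$ on $[0,1]$ for all large $j$. By Theorem 1, the set where $U(t)>2^{-2j/3}j^{1+\zeta}$ has measure $O(j^{-1-3\zeta})$. These measures are summable, and the Borel–Cantelli lemma for Lebesgue measure completes the proof. ∎

The lower bounds use the greedy vector of Edmonds (1970). For any numbering of the labels, put $\beta_j=g([j])-g([j-1])$, with $[0]=\emptyset$. Then $\beta_j\ge0$, $\beta_1=c$ and $\sum_j\beta_j=1$. For $j\in S$, Proposition 1 gives $\beta_j\le g(S\cap[j])-g(S\cap[j-1])$. Summing over $j\in S$ yields
$$
\sum_{j\in S}\beta_j\le g(S)+c.\tag{9}
$$

We also use the following standard fact (Tsybakov, 2009, Section 2.4). If $\chi^2(\mathbb P,\mathbb P')\le1/(2n)$, then the $n$-fold products are at total variation distance at most $1/2$. It follows from Pinsker's inequality, since the Kullback–Leibler divergence is additive and bounded by $\chi^2$.

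**Proof of Theorem 2.** We follow Assouad's method. Number the labels so that $j_0=1$. For $\theta\in[1/4,3/4]$, let $Q_\theta$ put mass $\theta\beta_j$ on each $j\ge2$ and mass $1-\theta d$ on label $1$. For nonempty $S$, put
$$
z(S)=d^{-1}\sum_{j\in S\setminus\{1\}}\beta_j\in[0,1].
$$
We claim that for $t\in[0,1]$,
$$
\mathbb E_{Q_\theta}L_t(S,Y)\ge d\,[\theta\{1-z(S)\}+tz(S)].\tag{10}
$$
If $1\in S$, this follows from (9), which gives $g(S)\ge dz(S)$. If $1\notin S$, then (9) bounds the left side below by $1-tc+(t-\theta)dz(S)$, and $1-tc\ge d\ge\theta d$. Equality holds in (10) for $S=\{1\}$ and $S=[k]$. Hence $\{1\}$ is a Bayes decision when $\theta\le t$, and rejection is one when $\theta\ge t$.

Put $\rho=r/n$ and
$$
m=\big\lfloor\min\{\rho/(256\lambda)^2,\ \rho^{-1/3}\}\big\rfloor,\qquad 
\nu=\frac{(\rho m)^{1/2}}8,\qquad 
u_l=\frac14+\frac{2l-1}{4m}.
$$
Then $m\ge1$ and $\nu\le1/(8m)$. For $\sigma\in\{\pm1\}^{r\times m}$, define $\mathbb P_\sigma$ by taking $X$ uniform on the points $x_{i,l}$, and $Y$ at $x_{i,l}$ distributed as $Q_\theta$ with $\theta=u_l+\sigma_{i,l}\nu$. These values of $\theta$ lie in $[1/4,3/4]$ and increase with $l$. So $\mathcal H$ contains a Bayes rule at every $t\in[0,1]$.

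If $|\theta-\theta'|=2\nu$, then
$$
\chi^2(Q_\theta,Q_{\theta'})=\frac{4\nu^2d}{\theta'}+\frac{4\nu^2d^2}{1-\theta'd}\le32\nu^2 .
$$
Changing one sign in $\sigma$ thus gives a $\chi^2$ divergence of at most $32\nu^2/(rm)=1/(2n)$.

Fix $l$ and a price with $|t-u_l|\le\nu/2$. Let $Z_i=z\{\hat\phi_t(x_{i,l})\}$ if $\sigma_{i,l}=-1$, and $Z_i=1-z\{\hat\phi_t(x_{i,l})\}$ otherwise. For a randomized classifier, replace $z$ by its mean. Let $\bar Z$ be the average of $Z_1,\dots,Z_r$. By (10) and $d\ge1/2$,
$$
\mathcal E(t)\ge\nu\bar Z/(4m).
$$
Draw $\sigma$ uniformly. The total variation bound gives $\mathbb EZ_i\ge1/4$. Since $\bar Z\le1$, we have $\bar Z>1/8$ with probability at least $1/8$. On this event,
$$
\mathcal E(t)>\frac{\nu}{32m}=\frac{(\rho/m)^{1/2}}{256}\ge\lambda .
$$
The $m$ intervals of prices are disjoint, and each has length $\nu$. By Fubini's theorem, for some $\sigma$ the expected measure of $\{t:\mathcal E(t)>\lambda\}$ is at least
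$$
m\nu/8=m^{3/2}\rho^{1/2}/64\ge c_0\min(1,\rho^2/\lambda^3).\qquad∎
$$

**Proof of Corollary 2.** There are at most $(pk)^s$ supports of size $s$. Given the support, the outputs on $2n$ points are determined by the signs of the $4kn$ linear forms $\langle\mathcal Y_j,\Theta x_i\rangle\pm\delta$ in $s+1$ variables. An arrangement of $M$ hyperplanes in $\mathbb R^{s+1}$ has at most $(2M+1)^{s+1}$ faces. Hence
$$
\Pi(2n)\le(pk)^s(8kn+1)^{s+1}.
$$
The upper bound follows from Theorem 1 with $\alpha=1/n$. The bound $\mathcal E(t)\le2$ covers both the failure event and the case $\varepsilon>1$.

For the lower bound, we show that $\mathcal H_s$ contains $r=\lfloor s/3\rfloor$ thresholds. We first find a label $j_0$ and a vector $\omega$ with at most three nonzero entries such that
$$
\langle\mathcal Y_{j_0},\omega\rangle=1>\langle\mathcal Y_j,\omega\rangle\ge-1\qquad(j\ne j_0).
$$
For $k\le4$, take $j_0=1$ and $\omega=\mathcal Y_1$. For $k\ge5$, take $j_0=2$ and a positive multiple of $e_1$. This works because the first coordinates satisfy $|\mathcal Y_{j,1}|\le\mathcal Y_{1,1}$ for $j\ge3$, and
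$$
\mathcal Y_{2,1}-\mathcal Y_{1,1}=\sqrt k(\sqrt k+1)(\sqrt k-2)(k-1)^{-3/2}>0 .
$$

Set $\delta=1$. There is $z_0>1$ such that, when $\Theta x=z\omega$, the rule rejects for $0\le z\le1$ and reports $\{j_0\}$ for $1<z\le z_0$. Choose $1>z_1>\dots>z_m>1/z_0$ and let $x_{i,l}=z_le_i\in\mathbb R^p$. For $i\le r$, let the $i$th column of $\Theta$ be $\omega$ times a number in $[1,z_0]$, and let the other columns vanish. These matrices have at most $s$ nonzero entries and realize all the required patterns. Now apply Theorem 2 with $\lambda=(r/n)^{2/3}/256$. ∎

**Proof of Theorem 3.** Fix $t\in\mathcal T$ and $\eta\in\Lambda$, and keep the notation of the proof of Proposition 3. Let $u=h_t\cup f_t$ and $v=(h_t\cap f_t)^{\circledR}$. Let $\pi$ be the fraction of observations on which $h_t$ and $f_t$ disagree. For distinct labels $i$ and $j$,
$$
L_t(\{i,j\},y)+L_t([k],y)\le L_t(\{i\},y)+L_t(\{j\},y)-(1-t).
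$$
Hence $e_t(u)+e_t(v)\le e_t(f_t)-(1-t)\pi$. Also
$$
D(f_t,h_t)\le\pi,\qquad D(u,h_t)\le(1+c)\pi,\qquad D(v,h_t)\le(1+d)\pi .
$$
By (4), $e_t(f_t)+2w_t\le2\eta\pi$. Substituting in (3) gives
$$
B_{t,\eta}(u)+B_{t,\eta}(v)\le\{5\eta-(1-t)\}\pi .
$$
Thus $B_\eta(t)\le0$ whenever $\eta\le(1-t)/5$.

Now let $t\in[0,1)$ be arbitrary. If $1-t\ge5/n$, choose $\eta\in\Lambda$ with $(1-t)/10<\eta\le(1-t)/5$. Since $t^\circ\le t$, inequality (8) gives $U(t)\le20\varepsilon/(1-t)$. If $1-t<5/n$, the claimed bound exceeds $6$ and follows from Theorem 1. ∎

**Proof of Theorem 4.** Let $X$ be constant. In case (a), let $Q=(\beta_1,\dots,\beta_k)$, so that $\beta_1=\beta_2=c$. By (9), for $t\ge1$ every nonempty $S$ has risk at least $1-c+(t-1)g(S)\ge1-c$ under $Q$. In cases (b) and (c), let $Q$ be uniform on $\{1,2\}$. In all cases, $Q$ gives mass $\mu$ to each of labels $1$ and $2$, and every permitted output has risk at least $1-\mu$ under $Q$.

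Put $\nu=\mu/(6\sqrt n)$, and let $Y$ have law $Q\pm\nu(e_1-e_2)$ under $\mathbb P_\pm$. The best risk in $\mathcal H$ is $1-\mu-\nu$ under either law. The two risks of a permitted output are within $\nu$ of its risk under $Q$, and they average to that risk. So its two excess risks are nonnegative and sum to at least $2\nu$.

Finally, $\chi^2(\mathbb P_+,\mathbb P_-)\le16\nu^2/\mu\le1/(2n)$. The two laws of the sample therefore have common mass at least $1/2$. It follows that $\mathbb E_+\mathcal E(t)+\mathbb E_-\mathcal E(t)\ge\nu$. ∎
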